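# Which monotonic multi-set preferences can finite CI-nets encode? A characterisation with auxiliary goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** $C^{\aleph_0}I$-nets specify monotonic preferences over multi-sets of goods by ceteris paribus statements. Diller and Hunter, who introduced them, asked which preference relations they can capture finitely and efficiently. We answer both questions for nets that may mention auxiliary goods. A monotonic preference relation is the restriction of the relation induced by a finite satisfiable net if and only if it is primitive recursive and obeys two primitive recursive bounds: one on how much is needed to beat a multi-set, and one on how much a multi-set can beat. The size of the smallest such net is polynomially related to that of the smallest decision procedure annotated with these bounds. The proof also characterises the relations weakly computable by lossy counter machines. In particular, an unbounded non-decreasing function is weakly computable by such a machine exactly when its inverse is primitive recursive. As applications, we obtain exact finite encodings of purely qualitative preferences and of standard utility functions.

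## 1. Introduction

CI-nets [2] are a relative of CP-nets [1] designed for monotonic preferences over sets of goods. Diller and Hunter [3] extended them to multi-sets with unbounded multiplicities and called the result $C^{\aleph_0}I$-nets. With infinitely many statements, such a net can describe any monotonic preference relation. A usable specification has to be finite, and [3, Section 3] leaves open how to characterise the relations that have a finite, or a small, net.

Expressiveness and succinctness have been studied in detail for preference languages over finite domains; see [5]. For multi-sets it is unclear even whether simple assertions have finite descriptions. Several of the "purely qualitative" assertions in [3], such as those conditional on having more apples than oranges, are encoded there only up to a bound on the multiplicities.

If a net may mention only the goods being compared, finiteness amounts to a rigid local condition (Proposition 2). Even "more fruit is better, whatever its kind" violates it. We therefore allow finitely many *auxiliary goods*, and require the net to give exactly the intended comparisons between multi-sets that contain none of them. Our main result is that a monotonic preference relation has a finite satisfiable encoding of this kind if and only if:

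- comparing two multi-sets is primitive recursive;
- the number of items that can matter for beating a multi-set is bounded by a primitive recursive function of its size; and
- the size of the multi-sets that a multi-set beats is bounded by a primitive recursive function of its size.

If cycles are tolerated among multi-sets containing auxiliary goods, exactly the third condition disappears. Nets can also be translated to and from decision procedures annotated with such bounds in polynomial time. The result is in the spirit of Higman's embedding theorem [9]: once extra generators are allowed, having a finite presentation becomes a condition from computability theory.

The difficulty comes from monotonicity. Any item may be discarded during a sequence of worsening flips, so a net computes like a *lossy counter machine* [12]. The closest earlier work concerns these machines and reset Petri nets. Urquhart [17] and Schnoebelen [16] protect a computation against errors by expanding a number into a large budget and contracting the budget afterwards. A loss is detected because the original number, which is built into the instance, is not recovered. Weak computations, their inverses and budgets also underlie the undecidability proofs for boundedness in [4, 12]. We use these ideas. Our necessary conditions follow from the standard backward analysis of well-structured systems [7] and bounds for Dickson's lemma [6, 11].

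The new part is sufficiency. One finite net must be correct for all pairs of multi-sets, so it cannot know which number it ought to recover. We build the worse multi-set one item at a time, and derive the budget for each step from the very multiplicity that is about to increase. A loss may then go undetected and corrupt the computation, but it cancels the increase. A suitable order of the steps ensures that the budget always suffices.

This gives a result of independent interest. Leroux, Praveen, Schnoebelen and Sutre [10] propose weakly computable functions as a means of comparing extensions of Petri nets. They note how little is known about exactly which functions are weakly computable, and give examples and obstructions for pushdown Petri nets. For lossy counter machines we obtain an exact description, for relations of any arity (Theorem 2). We know of no earlier such description.

Section 2 gives the background, and Section 3 states the characterisation. Section 4 proves necessity by means of confined reasoning. Section 5 proves sufficiency. Section 6 contains applications, and Section 7 concludes.

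## 2. Background: $C^{\aleph_0}I$-nets and counter machines

### 2.1. Nets and worsening flips

Let $O$ be a set of $d\ge1$ goods. We identify multi-sets on $O$ with vectors in $\mathbb N^d$, ordered componentwise. We write $x\supset y$ if $x\ge y$ and $x\ne y$. The maximum norm is $\|x\|$, the number of items is $|x|$, and $e_i$ is the $i$th unit vector. For $m\in\mathbb N$, the multi-set $x\wedge m$ is obtained by lowering every multiplicity above $m$ to $m$.

A *preference relation* is a strict partial order $\succ$. It is *monotonic* if it contains $\supset$.

**Definition 1 (Nets [3]).** A *statement* has the form $P^+:P_1\vartriangleright P_2$. The precondition $P^+$ is a conjunction of constraints $o\ge m$, $o\le m$ or $o=m$. The patterns $P_1,P_2$ are non-empty multi-sets with disjoint supports; $o{+}{+}m$ denotes $m$ copies of $o$. A *net* is a set of statements. Its *worsening flips* are

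- the $\supset$ flips $x\leadsto y$, for $x\supset y$;
- the CI flips $z+P_1\leadsto z+P_2$, for each statement and each $z$ satisfying its precondition.

We write $x\hookrightarrow y$ if a non-empty sequence of flips leads from $x$ to $y$. A net $\mathcal N$ is *satisfiable* if some monotonic preference relation contains its CI flips. Equivalently, there is no cycle of flips. In that case $\hookrightarrow$ is the least such relation, the *induced* relation $\succ_{\mathcal N}$. A sequence is *confined* to a multi-set $M$ if all its members are $\le M$. Numerals in nets are written in binary.

A sequence $v_0,v_1,\dots$ of vectors is *bad* if there are no $i<j$ with $v_i\le v_j$. By Dickson's lemma, bad sequences in $\mathbb N^d$ are finite, and every subset of $\mathbb N^d$ has finitely many minimal elements.

### 2.2. Counter machines and growth rates

Let $A_0(m)=m+1$ and $A_{k+1}(m)=A_k^{m+1}(1)$, where an exponent on a function symbol denotes iteration. Thus $A_1(m)=m+2$ and $A_2(m)=2m+3$. Each $A_k$ is strictly increasing, $m<A_k(m)\le A_{k+1}(m)$, and

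$$A_k^r(m)\le A_k^r(A_{k+1}(m))=A_{k+1}(m+r).\tag{1}$$

A *counter machine* is a deterministic Minsky machine. We use the following standard facts [13, 14, 15].

- Every primitive recursive function is bounded by some $A_k$ applied to its largest argument, and is computed by a counter machine in primitive recursive time. Every elementary function is likewise bounded by some $A_3^r$ and computed in elementary time.
- A counter machine deciding a relation can be converted, in polynomial time, into one with only two counters besides its inputs. The slowdown is elementary, uniformly in the machine.
- $A_k(m)$ is computable in time elementary in $k+A_k(m)$. The function $m\mapsto A_m(m)$ has a primitive recursive graph but no primitive recursive upper bound.

## 3. Encodings with auxiliary goods

**Definition 2 (Encoding).** Let $\mathcal N$ be a net on a finite set $O'\supseteq O$. The goods outside $O$ are *auxiliary*, and a multi-set containing none of them is *visible*. The net *encodes* a preference relation $\succ$ on $\mathbb N^d$ if, for all visible $x,y$,

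$$x\succ y\iff x\hookrightarrow y .$$

For a satisfiable net, this says that $\succ$ is the restriction of $\succ_{\mathcal N}$. An encoding that is not satisfiable is read operationally. It has cycles, but none passes through a visible multi-set.

**Example 1.** Let the goods be apples $a$ and oranges $o$, and let $x\succ y$ iff $|x|>|y|$. Nothing lies strictly between $(m+1,0)$ and $(0,m)$. Without auxiliary goods, each of these comparisons must therefore be a single flip, and each $m\ge1$ needs its own statement. With auxiliary goods $v,w$, four statements suffice:

$$\begin{aligned}
v=0,w=0&:\ a{+}{+}1\vartriangleright v{+}{+}1; &\qquad v=1,w=0&:\ a{+}{+}1\vartriangleright o{+}{+}1;\\
v=0,w=0&:\ o{+}{+}1\vartriangleright w{+}{+}1; & v=0,w=1&:\ o{+}{+}1\vartriangleright a{+}{+}1 .
\end{aligned}$$

One fruit buys a voucher, which permits any number of exchanges in one direction and is then discarded.

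We state our conditions for more general relations. Call $R\subseteq\mathbb N^d\times\mathbb N^{d'}$ *monotone* if $R(x,y)$, $x'\ge x$ and $y'\le y$ imply $R(x',y')$. Every monotonic preference relation is monotone in this sense. The conditions are:

- **(C)** *Comparison.* $R$ is primitive recursive.
- **(S)** *Saturation.* For some primitive recursive $g$, $R(x,y)$ implies $R(x\wedge g(\|y\|),\,y)$.
- **(E)** *Exchange.* For some primitive recursive $g$, $R(x,y)$ implies $\|y\|\le g(\|x\|)$.

**Definition 3 (Certificates).** A *certificate* of *level* $k\ge2$ for a monotone relation $R$ is a triple $(V,k,p)$ such that, with $g(m)=A_k(m+p)$:

- $V$ is a counter machine with $d+d'$ input counters and two further counters that decides $R(x,y)$ within $g(\max(\|x\|,\|y\|))$ steps;
- (S) holds with this $g$.

The certificate is *strong* if (E) also holds with $g$. We write $d,d',k$ in unary and $p$ in binary.

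Conditions (S) and (E) remain true when $g$ is enlarged. By Section 2.2, $R$ therefore has a certificate iff it satisfies (C) and (S). It has a strong certificate iff it satisfies all three conditions.

**Theorem 1.** *Let $\succ$ be a monotonic preference relation on $\mathbb N^d$.*

1. *It is encoded by a finite satisfiable net iff it satisfies (C), (S) and (E).*
2. *It is encoded by a finite net iff it satisfies (C) and (S).*
3. *A certificate of level $k$ can be turned in polynomial time into an encoding with at most $k+4d+8$ auxiliary goods. The encoding is satisfiable if the certificate is strong.*
4. *A finite encoding with $n$ goods in total can be turned in polynomial time into a certificate of level $n+3$. The certificate is strong if the encoding is satisfiable.*

Parts 1 and 2 follow from parts 3 and 4. We prove part 4 in Section 4 and part 3 in Section 5. These parts also show that, for fixed $d$, the least number of auxiliary goods equals the least level of a certificate up to an additive constant.

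## 4. Confined reasoning and necessity

### 4.1. A bound for confined reasoning

We need a bound on bad sequences that is uniform in the dimension. The proof uses the decomposition of [6], where finer classifications can be found.

**Lemma 1.** *Let $t\ge\max(n,4)$, and let $v_t,\dots,v_{T-1}$ be a bad sequence in $\mathbb N^n$ with $\|v_i\|\le i^2$. Then $T^2\le A_{n+2}(2t^3)$.*

*Proof.* Put $B_0(i)=i+1$ and $B_j(i)=B_{j-1}^{\,i^3+1}(i)$. These functions are increasing, and $i<B_{j-1}(i)\le B_j(i)$.

A *$j$-flat* is a subset of $\mathbb N^n$ obtained by fixing $n-j$ coordinates. At each time $i=t,\dots,T$ we keep a list of flats covering $v_i,\dots,v_{T-1}$. The initial list consists of $\mathbb N^n$. To pass to time $i+1$, pick a listed flat containing $v_i$, say a $j$-flat. Any later vector in this flat is smaller than $v_i$ in a free coordinate. So we can delete the flat if $j=0$, and otherwise replace it by at most $ji^2\le i^3$ flats of dimension $j-1$.

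If the list at time $i$ has $r_j$ flats of dimension $j$, put

$$\Phi_i=B_n^{r_n}\circ\dots\circ B_0^{r_0}(i).$$

Deleting a $0$-flat gives $\Phi_{i+1}=\Phi_i$. Suppose a $j$-flat with $j>0$ is replaced. Let $H=B_{j-1}^{r_{j-1}}\circ\dots\circ B_0^{r_0}$ and $r=r_0+\dots+r_{j-1}$. Then

$$B_{j-1}^{\,i^3}(H(i+1))\le B_{j-1}^{\,i^3+r+1}(i)\le B_j(i+r)\le B_j(H(i)),$$

so $\Phi_{i+1}\le\Phi_i$. Hence $T\le\Phi_T\le\Phi_t=B_n(t)$.

It remains to show that $2(B_j(i))^3\le A_{j+2}(2i^3)$ for $i\ge4$. For $j=0$ this reads $2(i+1)^3\le4i^3+3$, which holds. For $j>0$, the induction hypothesis and $A_{j+1}^{\,i^3}(1)\ge 2i^3$ give

$$2(B_j(i))^3\le A_{j+1}^{\,i^3+1}(2i^3)\le A_{j+1}^{\,2i^3+1}(1)=A_{j+2}(2i^3).\qquad\square$$

**Proposition 1.** *Let $\mathcal N$ be a finite net on $n$ goods whose numerals are at most $K\ge1$. Put*

$$\beta(m)=A_{n+2}\big(2(m+K+n+4)^3\big).$$

1. *If $x\hookrightarrow y$ and $x\ne y$, then $x\wedge\beta(\|y\|)\hookrightarrow y$ by a sequence confined to the multi-set with $\beta(\|y\|)$ copies of each good.*
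2. *If $\mathcal N$ is satisfiable and $x\hookrightarrow y$, then $\|y\|\le\beta(\|x\|)$.*

*Proof.* (1) Take a sequence from $x$ to $y$ with the least number $\ell$ of CI flips. Number these from the end, and write the $j$th as $z_j+\pi_j\leadsto z_j+\rho_j$. Let $l_j$ be the least multi-set satisfying its precondition. Using componentwise maxima, define

$$u_0=y,\qquad z'_j=\max(l_j,\,u_{j-1}-\rho_j),\qquad u_j=z_j'+\pi_j .$$

By induction on $j$ we have $u_{j-1}\le z_j+\rho_j$, hence $l_j\le z'_j\le z_j$, and hence $u_j\le z_j+\pi_j$. A precondition defines a product of intervals, so $z'_j$ satisfies the same precondition as $z_j$. We obtain

$$x\ge u_\ell\leadsto z'_\ell+\rho_\ell\ge u_{\ell-1}\leadsto\dots\ge u_0=y.\tag{2}$$

The sequence $u_0,\dots,u_\ell$ is bad, since $u_i\le u_j$ with $i<j$ would let us skip CI flips in (2).

Put $t=\|y\|+K+n+4$. Both $u_j$ and $z'_j+\rho_j$ have norm at most $t+jK\le(t+j)^2$. Lemma 1 gives $(t+\ell)^2\le\beta(\|y\|)$. We may therefore replace $x$ in (2) by $x\wedge\beta(\|y\|)$, and the resulting sequence is confined as claimed. It is non-empty, because $x\ne y$ and $\beta(\|y\|)>\|y\|$ imply $x\wedge\beta(\|y\|)\neq y$.

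(2) Any sequence of flips $x=u_0,\dots,u_\ell=y$ is bad, since $u_i\le u_j$ with $i<j$ would close a cycle. Also $\|u_j\|\le\|x\|+jK$. Apply Lemma 1 with $t=\|x\|+K+n+4$. $\square$

For finite satisfiable nets, part 1 also supplies a multi-set that captures dominance on any finite evaluation context, as requested in [3, Section 6].

*Proof of Theorem 1(4).* Let $\mathcal N$ encode $\succ$ and have size $\sigma\ge n$. On input $(x,y)$, the machine $V$ rejects if $x=y$. Otherwise it computes $\beta(\|y\|)$ and searches for the confined sequence of Proposition 1(1). This decides $\succ$.

The search is one fixed algorithm that takes $\mathcal N$ as a parameter. Hence $V$, with two counters besides its inputs, can be built in polynomial time. Put $m=\max(\|x\|,\|y\|)$. As $n+2\ge3$, there are absolute constants $r,r'$ such that both the running time and $\beta(m)$ are at most

$$A_3^r(\sigma+\beta(m))\le A_{n+2}^{r'}(m+\sigma+K)\le A_{n+3}(m+\sigma+K+r').$$

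By Proposition 1, $(V,\,n+3,\,\sigma+K+r')$ is a certificate, and it is strong if $\mathcal N$ is satisfiable. $\square$

### 4.2. Nets without auxiliary goods

For comparison, we record what can be done on $O$ alone. Say that $x$ *covers* $y$ if $x\succ y$ and no $z$ satisfies $x\succ z\succ y$.

**Proposition 2.** *A monotonic preference relation $\succ$ is induced by a finite satisfiable net on $O$ iff both of the following hold.*

- *Each multi-set is preferred to only finitely many others.*
- *There is a $K$ such that, whenever $x$ covers $y$, we have $\|x-y\|\le K$, and $x+z\succ y+z$ for every multi-set $z$ supported on $\{o:x(o)>K\}$.*

*Proof.* Given a net, the first condition follows from Proposition 1(2). Let $K\ge1$ be at least twice every numeral. A covering pair is a single flip. If it is a $\supset$ flip, it removes one item and the claim is clear. If it is a CI flip, then $\|x-y\|\le K$, and its precondition places no upper bound on any good with $x(o)>K$. So $x+z\leadsto y+z$ is a flip too.

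Conversely, let $x$ cover $y$ with $x\not\supset y$, and put $w=\min(x,y)$. Form the statement with patterns $x-w$ and $y-w$ whose precondition requires $o=w(o)$ if $x(o)\le K$, and $o\ge w(o)$ otherwise. All its flips lie in $\succ$. By the first condition every comparison is a finite chain of covers, so these statements induce $\succ$.

There are only finitely many choices of patterns and equality constraints. For each choice, the statements with minimal lower bounds subsume the others, and there are finitely many of them by Dickson's lemma. $\square$

## 5. Reduction of certificates to nets

We first translate lossy counter programs into nets. We then build a program from a certificate, the central step being Lemma 4.

### 5.1. Programs as nets

A *program* is a finite directed graph of locations with distinct entry and exit. Each edge carries an *instruction* on a finite set of counters. An instruction is either a test $[c=0]$ or an update. An update adds an integer vector to the counters, provided none becomes negative. For example, $(a^-,c^+)$ decrements $a$ and increments $c$.

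A *run* follows edges and executes their instructions. In addition, counters may decrease at any moment; such a decrease is a *loss*. A run is *exact* if it has no losses, and *complete* if it leads from entry to exit. A program is *terminating* if no run, from any location and any counter values, executes infinitely many instructions.

We combine programs by sequence $P;Q$, choice $P+Q$ and iteration $P^*$, using fresh locations and zero updates. Sequence and choice preserve termination. The program $P^*$ is terminating if $P$ is terminating and some fixed counter strictly decreases in every complete run of $P$. We abbreviate

$$\mathsf{Move}(a,c):=(a^-,c^+)^*;\,[a=0].$$

**Definition 4 (Weak computation).** Fix disjoint lists $X,Y$ of input and output counters. A program *weakly computes* the set of pairs $(x,y)$ for which some complete run starts with $X=x$ and all other counters zero, and ends with $Y=y$.

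Let $P$ have locations $1,\dots,L$, with entry $L$. By subdividing edges we may assume that it has no self-loops. The net $\mathcal N_P$ has the counters of $P$ as goods, together with two more goods $\lambda,\mu$. We use the folklore representation of location $\ell$ by $(\lambda,\mu)=(\ell,L-\ell)$. A multi-set that represents a location in this way is *live*.

For an edge from $\ell$ to $\ell'$, let $\Delta$ be its effect on all goods, including $\lambda$ and $\mu$. Let $\Delta^-,\Delta^+\ge0$ be the negative and positive parts of $\Delta$. The edge contributes the statement

$$\lambda=\min(\ell,\ell'),\ \mu=L-\max(\ell,\ell'):\quad\Delta^-\vartriangleright\Delta^+ .$$

If the edge tests $c$, we add $c=0$ to the precondition. Both patterns are non-empty because $\ell\ne\ell'$.

**Lemma 2.** *Runs of $P$ correspond to sequences of flips of $\mathcal N_P$ between live multi-sets. Any sequence of flips from a live multi-set consists of a run followed by $\supset$ flips. If $P$ is terminating, then $\mathcal N_P$ is satisfiable.*

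*Proof.* By construction, the CI flips are exactly the executions of instructions between live multi-sets. The $\supset$ flips between live multi-sets are exactly the losses. No flip increases $\lambda+\mu$, and no CI flip applies once $\lambda+\mu<L$. This proves the first two claims.

A cycle must contain a CI flip and keep $\lambda+\mu$ constant. It is therefore a run that can be repeated forever. $\square$

### 5.2. Expanding and contracting a budget

Fix a certificate $(V,k,p)$ for a monotone relation $R\subseteq\mathbb N^d\times\mathbb N^{d'}$. Put $g(m)=A_k(m+p)$ and $G=g^{d+d'+3}$. The function $G$ is strictly increasing. Since $g(m)\ge2m+3$,

$$G(m)\ge(d+d'+1)\,g(g(m+1)).\tag{3}$$

The next lemma is a version of the construction in [16, 17]. We include a proof because we need termination from arbitrary configurations.

**Lemma 3.** *One can build in polynomial time terminating programs $\mathsf{Up}$ and $\mathsf{Down}$, on counters $b,c_1,\dots,c_k$, with the following properties.*

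1. *If a complete run changes $b$ from $m$ to $m'$, then $m'\le G(m)$ for $\mathsf{Up}$, and $G(m')\le m$ for $\mathsf{Down}$.*
2. *For every $m$ there are exact complete runs of $\mathsf{Up}$ from $m$ to $G(m)$ and of $\mathsf{Down}$ from $G(m)$ to $m$, with all $c_j$ zero at both ends.*

*Proof.* Let $U_0=b^+$ and $D_0=b^-$. For $1\le j\le k$ let

$$\begin{aligned}
U_j&=[c_j=0];\ \mathsf{Move}(b,c_j);\ (b^+,c_j^+);\ (c_j^-;U_{j-1})^*;\ [c_j=0],\\
D_j&=[c_j=0];\ (D_{j-1};c_j^+)^*;\ (b^-,c_j^-);\ [b=0];\ \mathsf{Move}(c_j,b).
\end{aligned}$$

We show by induction that $U_j,D_j$ have the stated properties with $A_j$ in place of $G$. The case $j=0$ is clear.

The main loop of $U_j$ is entered with $b\le1$ and $c_j\le m+1$. Hence $m'\le A_{j-1}^{m+1}(1)=A_j(m)$.

Suppose the main loop of $D_j$ is executed $r$ times and leaves $b=m''$. Then $A_{j-1}^r(m'')\le m$. The remaining instructions force $m''\ge1$ and $m'\le r-1$. Hence $A_j(m')\le A_{j-1}^r(1)\le m$.

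The exact runs execute each main loop $m+1$ times. For termination, the body of the main loop decreases $c_j$ in $U_j$. In $D_j$ it decreases $b$, because $A_{j-1}(m)>m$ for all $m$.

Finally, $\mathsf{Up}$ consists of $d+d'+3$ consecutive copies of "add $p$ to $b$; $U_k$". The program $\mathsf{Down}$ consists of as many copies of "$D_k$; subtract $p$ from $b$". $\square$

### 5.3. Adding one item safely

A lossy counter cannot be read reliably, but it can be read with an error in a known direction. Let $h$ be a new counter, and let $\delta$ be an update involving neither $a$ nor $h$. Define

$$\begin{aligned}
\mathsf{Read}(a;\delta)&=[h=0];\ (a^-,h^+,\delta)^*;\ \mathsf{Move}(h,a),\\
\mathsf{Cap}(a;\delta)&=[h=0];\ (a^-,h^+,\delta)^*;\ [a=0];\ \mathsf{Move}(h,a).
\end{aligned}$$

Both programs are terminating. The *count* of a complete run is the number of times it executes $\delta$. After the first test, $a+h$ never increases and $h$ never exceeds the count. Consequently:

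- for both programs, the count and the final value of $a$ are at most the initial value of $a$;
- for $\mathsf{Cap}$, the final value of $a$ is at most the count.

Exact complete runs restore $a$ and leave $h=0$. If $h=0$ initially and $\delta$ can be executed often enough, $\mathsf{Read}$ has an exact run with any count up to the value of $a$. Under the same conditions, $\mathsf{Cap}$ has one whose count is that value.

Next, regard $V$ as a program whose exit is its accepting location. Call its input counters $\hat X_1,\dots,\hat X_d,\hat Y_1,\dots,\hat Y_{d'}$. Let $W$ consist of all counters of $V$ and a new counter $s$. We obtain $V'$ from $V$ by the replacements

$$w^+\mapsto(w^+,b^-),\qquad w^-\mapsto(w^-,b^-,\text{add 2 to }s),\qquad [w=0]\mapsto[w=0];(b^-,s^+).$$

Each simulated step uses one unit of $b$, so $V'$ is terminating. Each instruction of $V'$ preserves $b+\sum_{w\in W}w$.

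For $1\le i\le d'$, the program $\mathsf{Round}_i$ consists of the following seven lines. Here $X$ and $Y$ are new lists of $d$ and $d'$ counters.

1. Test $b$ and every counter of $W$ for zero; $\mathsf{Read}(Y_i;b^+)$.
2. $\mathsf{Up}$.
3. $\mathsf{Read}(X_j;b^-,\hat X_j^+)$ for each $j\le d$; then $\mathsf{Cap}(Y_j;b^-,\hat Y_j^+)$ for each $j\le d'$; then $(b^-,\hat Y_i^+)$.
4. $V'$.
5. $\mathsf{Move}(w,b)$ for each $w\in W$.
6. $\mathsf{Down}$.
7. $\mathsf{Cap}(Y_i;b^-)$; then $Y_i^+$.

This is a sequence of terminating programs, so it is terminating.

**Lemma 4.**

1. *If a complete run of $\mathsf{Round}_i$ changes $(X,Y)$ from $(x,y)$ to $(x',y')$, then $x'\le x$, and either $y'\le y$ or $R(x,y')$.*
2. *If $R(x,y+e_i)$ and $\|y\|\le y_i+1$, then an exact complete run changes $(x,y)$ to $(x,y+e_i)$, with all other counters of the round zero at both ends.*

*Proof.* (1) A complete run of $\mathsf{Read}$ or $\mathsf{Cap}$ does not increase the counter it reads. Hence $x'\le x$, and $y'_j\le y_j$ for $j\ne i$.

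Let $m\le y_i$ be the count in line 1. At the start of line 3, all counters of $W$ are zero and $b\le G(m)$. Every instruction in lines 3–5 preserves $b+\sum_{w\in W}w$. There are two cases.

*Some counter in $W\cup\{b\}$ suffers a loss during lines 3–5.* Then $b<G(m)$ after line 5. By Lemma 3, line 6 leaves a value $m'$ in $b$ with $G(m')<G(m)$, so $m'<m$. The count in line 7 is at most $m'$, since each iteration decrements $b$. Therefore

$$y'_i\le m'+1\le m\le y_i,$$

and $y'\le y$.

*There is no such loss.* Let $\hat x,\hat y$ be the vectors of counts in line 3. Then line 4 faithfully simulates $V$ on input $(\hat x,\hat y+e_i)$. The run is complete, so $V$ accepts and $R(\hat x,\hat y+e_i)$ holds. By the property of $\mathsf{Read}$, we have $\hat x\le x$. By that of $\mathsf{Cap}$, we have $Y\le\hat y$ after line 3, and so $y'\le\hat y+e_i$. Since $R$ is monotone, $R(x,y')$ follows.

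(2) Put $m=y_i$, so that $\|y+e_i\|=m+1$. Let $\hat x=x\wedge g(m+1)$. By (S), we have $R(\hat x,y+e_i)$.

Run lines 1 and 2 exactly, reaching $b=G(m)$. In line 3 choose the counts $\hat x$ and $y$. The machine $V$ accepts within $g(g(m+1))$ steps. Lines 3 and 4 thus use at most

$$d\,g(m+1)+d'(m+1)+g(g(m+1))\le G(m)$$

units of $b$, by (3). Line 5 restores $b=G(m)$ and empties $W$. Line 6 gives $b=m$. Line 7 empties $b$ and leaves $Y_i=m+1$. $\square$

### 5.4. The relations weakly computed by programs

Let $R_0=R\cup(\mathbb N^d\times\{0\})$. This relation is also monotone.

**Proposition 3.** *From a certificate of level $k$ for $R$, one can build in polynomial time a program with at most $2(d+d')+k+6$ counters that weakly computes $R_0$. If the certificate is strong, the program can be taken terminating.*

*Proof.* Put $Q=\mathsf{Round}_1+\dots+\mathsf{Round}_{d'}$, and consider $Q^*$ on input $x$. By Lemma 4(1) and monotonicity, the assertion "$X\le x$ and $R_0(x,Y)$" holds between rounds in every run. So only pairs in $R_0$ are computed.

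Conversely, the output $0$ needs no rounds. Suppose $R(x,y)$. We build $y$ level by level: for $\ell=1,\dots,\|y\|$, execute $\mathsf{Round}_i$ once for every $i$ with $y_i\ge\ell$. Before such a round,

$$Y_i=\ell-1,\qquad\|Y\|\le\ell,\qquad Y+e_i\le y.$$

Lemma 4(2) therefore applies each time, and the final output is $y$.

For a strong certificate, take one more counter $\tau$ and use

$$\big(\mathsf{Read}(X_1;b^+)+\dots+\mathsf{Read}(X_d;b^+)\big);\ \mathsf{Up};\ \mathsf{Move}(b,\tau);\ (\tau^-;Q)^* .$$

This program is terminating, and the same invariant holds. An exact run of its prefix can set $\tau=G(\|x\|)$ while preserving $X$. By (E) and (3), $R(x,y)$ implies $|y|\le d'g(\|x\|)\le G(\|x\|)$. So the required $|y|$ rounds are available.

The counters are $X$, $Y$, the $d+d'+3$ members of $W$, and $b,h,\tau,c_1,\dots,c_k$. $\square$

**Theorem 2.** *A monotone relation is weakly computed by a lossy counter program iff it satisfies (C) and (S). It is weakly computed by a terminating one iff it satisfies (C), (S) and (E).*

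*Proof.* Suppose $P$ weakly computes $R$. Let $\tilde x$ be the live multi-set at the entry with $X=x$, and let $\tilde y$ be the one at the exit with $Y=y$. In both, all other counters are zero. Losses can empty counters, so Lemma 2 gives $R(x,y)$ iff $\tilde x\hookrightarrow\tilde y$ in $\mathcal N_P$. We have $\tilde x\ne\tilde y$, $\|\tilde x\|\le\|x\|+L$ and $\|\tilde y\|\le\|y\|+L$. Proposition 1(1) gives (S), and it gives (C) by bounded search. If $P$ is terminating, Lemma 2 and Proposition 1(2) give (E).

For the converse we may assume $R\ne\emptyset$. Note that $R(x,y)$ holds iff both $R_0(x,y)$ and $R(x,0)$ hold. Precede the program of Proposition 3 by a choice of one of the finitely many minimal $z$ with $R(z,0)$, followed by subtracting $z$ from $X$ and adding it back. The resulting program weakly computes $R$. $\square$

Call $f:\mathbb N\to\mathbb N$ weakly computable if the relation $y\le f(x)$ is.

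**Corollary 1.** *Let $f$ be non-decreasing and unbounded, and let $f^-(y)=\min\{x:f(x)\ge y\}$. Then $f$ is weakly computable by a lossy counter program iff $f^-$ is primitive recursive. It is weakly computable by a terminating one iff both $f$ and $f^-$ are primitive recursive.*

*Proof.* The relation $y\le f(x)$ is the same as $x\ge f^-(y)$. Condition (S) says that $f^-$ has a primitive recursive bound, and (E) says the same of $f$. Under (C), such a bound makes the function primitive recursive by bounded search. Conversely, (C) holds if $f^-$ is primitive recursive. $\square$

Thus a single lossy counter program weakly computes Ackermann's function $m\mapsto A_m(m)$. None weakly computes its inverse, although that inverse is primitive recursive.

### 5.5. From programs to preferences

Finally, we connect the program to the visible goods. All auxiliary goods may be discarded at any moment, so an interrupted computation must also yield a valid comparison.

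**Proposition 4.** *Let $R\subseteq\mathbb N^d\times\mathbb N^d$ be monotone, and suppose that $R\,\cup\supset$ is acyclic. From a certificate of level $k$ for $R$, one can build in polynomial time a finite net with at most $k+4d+8$ auxiliary goods that encodes the transitive closure of $R\,\cup\supset$. If the certificate is strong, the net can be taken satisfiable.*

*Proof.* Let $P$ be the program of Proposition 3. Treat the goods $o_1,\dots,o_d$ of $O$ as further counters, and put

$$\bar P=\mathsf{Move}(o_1,X_1);\dots;\mathsf{Move}(o_d,X_d);\ P;\ \mathsf{Move}(Y_1,o_1);\dots;\mathsf{Move}(Y_d,o_d).$$

Let $L$ be the entry of $\bar P$. The net consists of $\mathcal N_{\bar P}$ and, for each $j\le d$, the *start statement*

$$\text{every auxiliary good}=0:\quad o_j{+}{+}1\ \vartriangleright\ X_j{+}{+}1,\ \lambda{+}{+}L .$$

The auxiliary goods are $\lambda$, $\mu$ and the counters of $P$, at most $k+4d+8$ in all. Start statements apply only at visible multi-sets.

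*Every intended comparison is derivable.* This is clear for $\supset$. Let $R(u,v)$. Then $u\ne0$, since otherwise $R(0,0)$ would hold. Apply a start statement, and move the rest of $u$ to $X$. Run $P$ with output $v$, move $v$ to the visible goods, and discard all auxiliary goods.

*Nothing else is derivable.* It suffices to consider a sequence from a visible $u$ to a visible $v$ with no visible multi-set in between. If it begins with a $\supset$ flip, it ends there and $u\supset v$.

Otherwise it begins with a start flip, for some $o_j$, and contains no other start flip. By Lemma 2, the rest is a run of $\bar P$ followed by $\supset$ flips. Let $w$ be the multi-set of goods of $O$ at the end of that run, so that $v\le w$.

- If the run has not completed $P$, no good of $O$ has been incremented. Then $w\le u-e_j$, so $u\supset v$.
- Otherwise $P$ was entered with $X=x\le u$ and all other counters zero, including $o_1,\dots,o_d$. It was left with some $Y=y$ satisfying $R_0(x,y)$, and $w\le y$. Hence $R_0(u,v)$. As $u\ne0$, either $R(u,v)$ or $u\supset v$.

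*Satisfiability.* By the above and acyclicity, no cycle passes through a visible multi-set. Any other cycle uses no start statement, so it is a cycle of $\mathcal N_{\bar P}$. For a strong certificate, $\bar P$ is terminating and Lemma 2 excludes such a cycle. $\square$

Taking $R$ to be $\succ$ proves Theorem 1(3), and completes the proof of Theorem 1.

## 6. Encoding qualitative and utility-based preferences

### 6.1. Purely qualitative preferences

The purely qualitative assertions of [3] stand for families of statements. Without a bound from an evaluation context, several of these families are infinite. Their CI flips are nevertheless definable in Presburger arithmetic, the first-order theory of $(\mathbb N,+)$. The following result covers all such specifications.

**Corollary 2.** *Let $\mathcal N$ be a satisfiable, possibly infinite, net on $d$ goods whose set of CI flips is Presburger-definable. Then $\succ_{\mathcal N}$ is encoded by a finite net with at most $4d+12$ auxiliary goods. It is encoded by a finite satisfiable net iff only finitely many CI flips leave each multi-set. In that case $4d+12$ auxiliary goods again suffice.*

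*Proof.* Let $R(x,y)$ hold iff there is a CI flip $x'\leadsto y'$ with $x'\le x$ and $y\le y'$. The relation $R$ is monotone, and the transitive closure of $R\,\cup\supset$ is $\succ_{\mathcal N}$. It is Presburger-definable, and hence decidable in elementary time.

By Dickson's lemma, for each $m$ there is a least number $g(m)$ such that $R(x,y)$ and $\|y\|\le m$ imply $R(x\wedge g(m),y)$. The function $g$ is Presburger-definable. Its graph is therefore semilinear [8], which implies that $g$ has a linear bound. By (1), $R$ has a certificate of level 4.

Suppose finitely many CI flips leave each multi-set. Then there is a least bound on $\|y\|$ over all pairs with $R(x,y)$ and $\|x\|\le m$. This is again a Presburger-definable function of $m$, so the certificate can be taken strong.

Proposition 4 gives both encodings. If infinitely many CI flips leave some multi-set, then $\succ_{\mathcal N}$ violates (E), and Theorem 1(1) excludes a satisfiable encoding. $\square$

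**Example 2.** Take finitely many assertions such as "pineapples and mangos are better than the same total number of apples and oranges". Allow preconditions such as "I have more apples than oranges". If the specification is satisfiable, one finite satisfiable net encodes it for all multiplicities at once.

The assertion "an apple is better than any number of oranges" behaves differently. It has a finite encoding in the operational sense, but no finite satisfiable one, however many auxiliary goods are used.

### 6.2. Utilities and exchange rates

**Corollary 3.** *Let $u:\mathbb N^d\to\mathbb R$ satisfy $u(x)>u(y)$ whenever $x\supset y$. Suppose that the relation $u(x)>u(y)$ is primitive recursive. It is encoded by a finite satisfiable net iff there is a primitive recursive $g$ with*

$$u(g(m)\,e_i)>u(m,\dots,m)\qquad\text{for all } i \text{ and } m.$$

*Proof.* Given $g$, a multi-set with some multiplicity at least $g(m)$ beats every multi-set of norm at most $m$. This gives (E). It also gives (S), because $x\wedge g(\|y\|)$ either equals $x$ or has a multiplicity equal to $g(\|y\|)$.

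Conversely, suppose (E) holds with $g$. Then $u((g(m)+1)e_i)\ge u(m,\dots,m)$, so $g+2$ has the required property. Both directions now follow from Theorem 1(1). $\square$

This covers additive utilities with positive real algebraic weights, the concave utility $\sum_i\sqrt{x_i}$, and the product $\prod_i(1+x_i)$. In each case $g$ can be taken polynomial, and the comparison is a fixed semi-algebraic condition, hence primitive recursive.

**Example 3.** Let $\varphi:\mathbb N\to\mathbb N$ be increasing with $\varphi(m)>m$. On apples and oranges, let $x\succ_\varphi y$ iff either $x\supset y$, or $y$ has no apples and $x(a)\ge\varphi(y(o))$. This is a monotonic preference relation satisfying (E). For $m\ge1$, the least $j$ with $(j,0)\succ_\varphi(0,m)$ is $\varphi(m)$. Hence (C) and (S) hold together iff $\varphi$ is primitive recursive.

For $\varphi(m)=A_m(m)$, conditions (C) and (E) hold but there is no finite encoding. Thus (S) cannot be omitted from Theorem 1.

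For $\varphi=A_k$ there is a finite satisfiable encoding. If an encoding has $n$ goods, Theorem 1(4) gives a $p$ with $A_k(m)\le A_{n+3}(m+p)$ for all $m\ge1$. This forces $k\le n+3$, so at least $k-5$ auxiliary goods are needed. No fixed number of auxiliary goods suffices for all encodable relations, even on two visible goods.

## 7. Conclusion & future work

We have characterised the monotonic preferences that finite $C^{\aleph_0}I$-nets can encode with auxiliary goods. We have also determined the size of a smallest encoding, up to a polynomial, in terms of certificates. In particular, any abstraction layer of the kind suggested in [3] can be compiled exactly into finite satisfiable nets, provided the preferences it defines satisfy (C), (S) and (E).

These results concern representation and do not make dominance testing efficient. Without auxiliary goods, Proposition 2 characterises finiteness but says nothing about size. We also do not know whether the dependence on $d$ in the bound $k+4d+8$ is necessary. Finally, our construction relies on preconditions that bound multiplicities from above. Nets with only lower-bound preconditions behave like Petri nets, and we leave their characterisation open.
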